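# A General Inverse-Square Law for Power Analysis under Noncompliance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common planning rule values $N$ subjects with compliance rate $\pi$ at $\pi^2N$ fully compliant subjects. Bansak (2020) showed that the rule can fail for the Wald test of the local average treatment effect (LATE). This paper studies the cost of noncompliance for arbitrary hypotheses about compliers and arbitrary tests, under the standard LATE assumptions and fair-coin assignment. There are three main results, all for finite samples. First, with no restriction on outcomes, every bounded statistic of a study with a higher compliance rate $\pi'<1$ and a binomial sample size of mean $N'$ can be reproduced, with the same mean and no larger variance, when $N\pi^2/(1-\pi)=2N'\pi'^2/(1-\pi')$. Second, suppose a hypothesis can be tested with $m$ compliant subjects by a test that tolerates a fraction $b\le1/16$ of contaminated records. Then order $m/\pi+(1-\pi)m^2/\{\pi^2(1+bm)\}$ subjects give the same error rates whatever the noncompliers' outcomes, and for large $m$ some hypotheses require this many. Third, if complier densities lie within fixed multiples of a reference and an overlap condition holds, the minimax mean squared error of every bounded complier estimand lies between those of two explicit full-compliance experiments. As the multiples approach one, these experiments merge and also determine the best attainable power. No smoothness or dimension restrictions are needed.

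## 1. Introduction

An investigator who expects only a fraction $\pi$ of subjects to respond to their assignment must decide how many more to recruit. The customary answer is to compute a sample size for full compliance and divide it by $\pi^2$ (Duflo et al., 2007). This rule is attractive because it lets any existing power analysis be reused. Its justification, however, is a variance formula for one estimator, the Wald estimator of the LATE. Bansak (2020) showed that even for this estimator the rule can be badly wrong, because power depends on nine further parameters of the principal strata. He replaced it with bounds on the asymptotic power of the Wald test in terms of a standardized effect size.

The question behind the rule remains: how many fully compliant subjects is an experiment with noncompliance worth? A formula for the Wald test cannot settle this. It does not say whether another test would do better. Nor does it cover the other things that trials are run to learn, such as whether a treatment changes the outcome distribution, whether its effect varies with covariates, or whether it moves any of a thousand endpoints.

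This paper compares the experiments themselves, so that the conclusions apply to all such questions at once. An analyst who knew each subject's stratum could discard noncompliers. Within limits, an analyst who does not know the strata can imitate this by subsampling with "probabilities" that are sometimes negative. The resulting statistic has exactly the mean that the better-informed analyst would obtain, and no more variance. This leads to three conclusions.

1. **An inverse-square law holds between any two imperfect compliance rates.** It requires nothing of the outcomes. Proposition 2 gives a necessary and sufficient condition for the imitation to be possible.
2. **Relative to full compliance, the worst-case cost depends on the robustness of the test.** With unrestricted noncompliers, a test that tolerates a fixed fraction of contamination pays a factor of order $1/\pi^2$. A fragile test can pay an additional factor proportional to its own sample size. Proposition 3 gives the exact worst-case order between these extremes.
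3. **Under overlap, a subject counts for the square of the probability of being a complier, given treatment and outcome.** Proposition 4 turns a lower bound on this probability into a conservative sample size for any test. Proposition 5 gives a converse for every problem with bounded density ratios. Proposition 6 shows that the rule becomes exact for power as those ratios approach one.

Section 2 gives the setting and reviews earlier work. Section 3 defines the comparison between experiments. Sections 4 and 5 contain the main results, and Section 6 allows unequal assignment probabilities. Section 7 summarizes the results and applies them to the National JTPA Study, and Section 8 concludes. Proofs are in Appendix A.

## 2. Power for General Hypotheses about Compliers

### 2.1 Setting

A *population* is a distribution of $(Y(0),Y(1),D(0),D(1))$, where $Y(d)$ is the outcome under treatment status $d\in\{0,1\}$ and $D(z)$ is uptake under assignment $z\in\{0,1\}$. Outcomes take values in any standard Borel space. They may be vectors, and baseline covariates may be included as coordinates that do not depend on $d$.

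**Assumption 1 (LATE conditions; Angrist et al., 1996).** *The $N$ subjects are independent draws from the population. The analyst observes $Z_i$, $D_i=D_i(Z_i)$ and $Y_i=Y_i(D_i)$. There are no defiers, and the share of compliers, $\pi=\Pr(D(1)>D(0))$, lies in $(0,1)$.*

**Assumption 2 (Fair-coin assignment).** *The $Z_i$ are independent Bernoulli$(1/2)$ variables, independent of all potential outcomes and potential uptakes.*

Both assumptions hold throughout unless otherwise stated. Denote this experiment by $\mathcal E_N$.

Call $U=(D,Y)$ a subject's *record*. Set $W=1$ if $D=Z$ and $W=-1$ otherwise, so that $(U,W)$ is equivalent to $(Z,D,Y)$. Let $Q$ and $G$ be the laws of $U$ among compliers and noncompliers, and let $P=\pi Q+(1-\pi)G$. The *complier law* $Q$ is the law of one observation from an experiment run on compliers alone. The LATE, complier quantile effects and conditional LATEs are all functions of $Q$.

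A complier always has $W=1$. A noncomplier's record does not depend on $Z$, so that subject's $W$ is a fair sign independent of $U$. Hence

$$\Pr(U\in du,\,W=w)=\tfrac12\{P(du)+w\pi Q(du)\},\qquad E[W\mid U]=e(U),\tag{1}$$

where

$$e(u)=\pi\frac{dQ}{dP}(u)=\Pr(\text{complier}\mid U=u).$$

Conversely, given a complier law $Q$, every probability measure $P\ge\pi Q$ arises from some population. To construct a noncomplier, draw $(d,y)$ from $(P-\pi Q)/(1-\pi)$ and set $D(0)=D(1)=d$ and $Y(0)=Y(1)=y$.

A *testing problem* is a pair of disjoint sets of complier laws, the null and the alternative. Tests may be randomized. A test has *errors* $(\alpha,\beta)$ if its size is at most $\alpha$ and its power is at least $1-\beta$ throughout the alternative. I take $\alpha,\beta>0$ and $\alpha+\beta<1$.

### 2.2 Scope of Existing Methods

Work on power under noncompliance has concentrated on particular procedures. Jo (2002) compares intent-to-treat and complier analyses by simulation. Baiocchi et al. (2014) give conditions for the $1/\pi^2$ rule, and Bansak (2020) bounds the power of the Wald test without them. Cheng et al. (2009) use the mixture structure to improve estimation of the LATE. Mao (2022) bounds the relative efficiency of the intent-to-treat Wilcoxon and $t$ tests, and Aronow et al. (2024) construct randomization-based confidence sets. In distribution testing, Aliakbarpour et al. (2019) and Black and Ye (2025) study specific hypotheses, such as identity and closeness, from mixed samples.

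The whole law $Q$ is known to be identified (Imbens and Rubin, 1997; Abadie, 2002, 2003), and $W$ is Abadie's kappa weight for fair-coin assignment. I am not aware of an earlier result that attaches a sample size to this identification for all hypotheses at once.

Several tools are borrowed. Undoing noise with negative weights goes back at least to Warner (1965). The passage from one subject to $N$ uses the decomposition of Hoeffding (1948), in the manner of Witsenhausen (1975). The comparison below is closely related to the "less noisy" order on channels (Körner and Marton, 1977), which Makur and Polyanskiy (2018) characterize through $\chi^2$ divergence. Polyanskiy and Wu (2018) use that order to bound the information in noisy observations by the information in randomly erased ones. Their argument is the closest antecedent of the lower bound in Proposition 5.

## 3. Transferring a Power Analysis between Experiments

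One experiment is at least as informative as another in the sense of Blackwell (1953) if it can simulate the other's data. That requirement is too strong here (see Section 7), so negative probabilities will be allowed.

A *signed kernel* $K$ assigns measurably to each point $x$ a signed measure $K(x,\cdot)$ with total mass one and uniformly bounded total variation. Write $K\varphi(x)=\int\varphi(x')K(x,dx')$.

**Definition 1.** *Experiment $\mathcal A$ dominates experiment $\mathcal B$ with factor $\rho\in(0,1]$, over a class of populations, if there is one signed kernel $K$ such that, for every bounded statistic $\varphi$ of $\mathcal B$ and every population in the class, the statistic $T=K\varphi$ of $\mathcal A$ satisfies*

$$E[T]=E[\varphi],\qquad \operatorname{Var}(T)\le\rho\operatorname{Var}(\varphi).\tag{2}$$

*When no factor is mentioned, $\rho=1$.*

If $\varphi$ is a test, $T$ need not lie in $[0,1]$. It can nevertheless be turned into a test at a small, explicit cost.

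**Proposition 1.** *Suppose $\mathcal A$ dominates $\mathcal B$ with factor $\rho$. Each of the following holds simultaneously at all populations in the class.*

*(a) Every bounded estimator in $\mathcal B$, with values in a separable Hilbert space, has a counterpart in $\mathcal A$ with the same bias and no larger mean squared error.*

*(b) Every test in $\mathcal B$ has a counterpart in $\mathcal A$ whose probabilities of rejection and of acceptance are each at most twice as large. Every confidence set has a counterpart with at most twice the noncoverage probability and at most twice the expected volume.*

*(c) If $\rho\le(1-\alpha-\beta)/(2-\alpha-\beta)$, every test in $\mathcal B$ with errors $(\alpha,\beta)$ has a counterpart in $\mathcal A$ with errors $(\alpha,\beta)$.*

At size $0.05$ and power $0.8$, part (c) asks for $\rho\le3/7$.

## 4. The Cost of Noncompliance with Unrestricted Noncompliers

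### 4.1 Raising the Compliance Rate

Imagine a screener who knows every subject's stratum. The screener independently keeps each complier with probability $x$ and each noncomplier with probability $y$. The analyst sees $(U,W)$ for a subject who is kept and a blank symbol $\bot$ for one who is not. Call this experiment $\mathcal S_N(x,y)$.

**Proposition 2.** *Let $N\ge1$, $x\in[0,1]$ and $y\in(0,1)$. Then $\mathcal E_N$ dominates $\mathcal S_N(x,y)$ over all populations if and only if*

$$2(x-y)^2\le y(1-x)^2.\tag{3}$$

*Under (3), the relations (2) also hold conditionally on all subjects' strata and potential outcomes.*

Condition (3) holds for $x=s/2$ and $y=s^2/2$, for any $s\in(0,1]$. The kept subjects are then a sample with the same $Q$ and $G$, but with the odds of compliance multiplied by $1/s$. To reach a compliance rate $\pi'\in[\pi,1)$, take $s=\pi(1-\pi')/\{\pi'(1-\pi)\}$. The number kept is binomial with mean $N'=N\pi s/(2\pi')$, so

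$$\boxed{\;\frac{N\pi^2}{1-\pi}=2\,\frac{N'\pi'^2}{1-\pi'}\;}\tag{4}$$

Thus a power analysis at one imperfect compliance rate carries over, through Proposition 1, to every lower rate. No moment conditions or relations between the strata are needed.

The constant 2 cannot be reduced in a statement covering all populations and all $s$. Indeed, with $y=sx$, condition (3) forces $x\le s/\{2(1-s)^2\}$, which is asymptotic to $s/2$ as $s\to0$.

### 4.2 Solving for the Sample Size

Equation (4) degenerates as $\pi'\to1$. The next result shows that this reflects a real cost.

**Definition 2.** *A testing problem is $(m,b)$-solvable if one test based on $m$ independent records has errors $(\alpha,\beta)$ whenever the records have law $(1-b)Q+bH$, for every probability measure $H$.*

For $b=0$, this says only that $m$ fully compliant subjects suffice. Let $N^*(\pi)$ be the least $N$ for which some test in $\mathcal E_N$ has errors $(\alpha,\beta)$ at compliance rate $\pi$, whatever the noncomplier law $G$.

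**Proposition 3.** *There are positive constants $C_1,C_2,m_0$, depending only on $\alpha$ and $\beta$, such that the following holds for all $\pi\in(0,1)$, $m\ge1$ and $b\in[0,1/16]$. Put*

$$B=\frac m\pi+\frac{(1-\pi)\,m^2}{\pi^2(1+bm)}.$$

*(a) Every $(m,b)$-solvable problem has $N^*(\pi)\le C_2B$.*

*(b) If $m\ge m_0$, some $(m,b)$-solvable problem has $N^*(\pi)\ge C_1B$. This lower bound holds even with one-sided noncompliance, a known $G$, and assignments chosen adaptively from earlier subjects' data.*

For fixed $b>0$, $B$ has order $m/\pi^2$, as the customary rule predicts. For $b=0$ and $\pi$ bounded away from one, it has order $m^2/\pi^2$. At a fixed compliance rate, therefore, noncompliance can square the required sample size, and it can do no worse. Part (b) concerns the hardest problem, and a particular problem may need fewer subjects.

## 5. Narrowing the Bounds under Overlap

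### 5.1 A Conservative Sample Size for Any Test

In the hard problem of Proposition 3, noncompliers crowd into a region where compliers are rare but informative. Ruling this out permits a direct comparison with full compliance.

For a measurable function $c$ with $0\le c\le1/\pi$, let $\mathcal F_N(c)$ consist of $N$ independent observations. Each is a record in $du$ with probability $\pi c(u)Q(du)$, and is $\bot$ otherwise. When $c\le1$, this amounts to removing every noncomplier and keeping a complier with record $u$ with probability $c(u)$. When $c$ is constant, it is an ordinary full-compliance experiment with a Binomial$(N,\pi c)$ sample size.

**Assumption 3 (Overlap).** *For a known function $c$ with values in $[0,1]$, $e(U)\ge c(U)$ almost surely.*

**Proposition 4.** *For every $\rho\in(0,1]$, $\mathcal E_N$ dominates $\mathcal F_N(\rho c)$ with factor $\rho$ over all populations satisfying Assumption 3. The counterpart of $\varphi$ is*

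$$T=\sum_{S\subseteq\{1,\dots,N\}}\varphi(U_S)\prod_{i\in S}a_i\prod_{i\notin S}(1-a_i),\qquad a_i=\rho\,c(U_i)W_i,\tag{5}$$

*where $U_S$ is the sample of records with those outside $S$ replaced by $\bot$.*

Suppose, for example, that $G\le\Gamma Q$ for a constant $\Gamma$. Then $c=\pi/\{\pi+(1-\pi)\Gamma\}$ is allowed. If some test on $m$ compliant subjects has size $\alpha$ and power $1-\beta+\delta$, with $\delta>0$, then errors $(\alpha,\beta)$ are attainable under noncompliance once

$$N\ge\frac{2-\alpha-\beta}{1-\alpha-\beta}\cdot\frac{\pi+(1-\pi)\Gamma}{\pi^2}\cdot\Big(m+\sqrt{2m\log(1/\delta)}+2\log(1/\delta)\Big).\tag{6}$$

To see this, take the largest $\rho$ allowed in Proposition 1(c). Apply the test to the first $m$ records of $\mathcal F_N(\rho c)$, and accept if there are fewer. The last factor in (6) makes a shortfall have probability at most $\delta$, by the binomial Chernoff bound.

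The two arms can also be treated separately. Let $\pi_0$ and $\pi_1$ be the shares of never-takers and always-takers. Suppose their outcome densities are at most $\Gamma$ times those of untreated and treated compliers, respectively. Then one may take $c=\pi/(\pi+2\Gamma\pi_d)$ on records with $D=d$. For $\rho=1$, the expected arm sizes $m_0',m_1'$ satisfy

$$\frac1{m_0'}+\frac1{m_1'}=\frac{4\{\pi+(1-\pi)\Gamma\}}{\pi^2N}.$$

At $\Gamma=1$ this is the customary rule for a difference in means. Proposition 4 gives the same arm sizes for every other bounded statistic.

### 5.2 A Converse for Every Problem

The next result shows that no other method can do much better in the worst case over noncomplier laws. Fix a reference population with compliance rate $\pi$, laws $P_*$ and $Q_*$, and complier probability $e_*$ bounded away from zero.

**Assumption 4 (Bounded density ratios).** *The complier law belongs to a class $\mathcal Q$ whose members satisfy $\lambda\le dQ/dQ_*\le\Lambda$, where $0<\lambda\le1\le\Lambda<\infty$.*

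The class $\mathcal Q$ is otherwise arbitrary. Put

$$R=\Lambda/\lambda,\qquad c_-=e_*/R,\qquad c_+=\min(1,Re_*).$$

Let $\mathcal P$ be the set of populations with compliance rate $\pi$ and $Q\in\mathcal Q$ that satisfy Assumption 3 with $c=c_-$.

**Proposition 5.** *Under Assumption 4, one can choose for each $Q\in\mathcal Q$ a population in $\mathcal P$ with complier law $Q$, in such a way that $\mathcal F_N(c_+)$ dominates $\mathcal E_N$ over the chosen populations. Consequently, for every $N$ and every bounded estimand $\theta(Q)$ in a separable Hilbert space, the minimax mean squared errors over $\mathcal P$ satisfy*

$$\boxed{\;\operatorname{Risk}\{\mathcal F_N(c_+)\}\le\operatorname{Risk}\{\mathcal E_N\}\le\operatorname{Risk}\{\mathcal F_N(c_-)\}\;}\tag{7}$$

At the reference population, $\mathcal F_N(e_*)$ contains $N\,E[e_*(U)^2]$ records on average. This is the effective sample size, up to the factor $R$. If $e_*\equiv\pi$, the two sides of (7) are ordinary full-compliance experiments with expected sizes between $\pi^2N/R$ and $R\pi^2N$.

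Upper and lower bounds already proved for full compliance over such classes therefore apply under noncompliance. This includes bounds for functions, for high-dimensional parameters and for nonregular estimands. Tests transfer in both directions as well, by Proposition 1(b).

### 5.3 Exact Power

Proposition 1(b) loses a factor of two in the error probabilities. This loss disappears when the density ratios are close to one, as they are for uniformly small departures from a reference.

**Proposition 6.** *In the setting of Proposition 5, suppose $R\le1+\eta$ with $0<\eta<1/16$. Put $\rho=1-4\sqrt\eta$ and suppose $\pi\le\rho$. Divide $\mathcal Q$ in any way into a null and an alternative, and put $(\alpha',\beta')=(1+\sqrt\eta)(\alpha,\beta)$. Then, for every $N$:*

*(a) If errors $(\alpha,\beta)$ are attainable in $\mathcal F_N(\rho c_-)$, then errors $(\alpha',\beta')$ are attainable in $\mathcal E_N$ over $\mathcal P$.*

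*(b) If errors $(\alpha,\beta)$ are attainable in $\mathcal E_N$ over $\mathcal P$, then errors $(\alpha',\beta')$ are attainable in $\mathcal F_N(c_+/\rho)$.*

For $e_*\equiv\pi$, both comparison experiments have expected size $\{1+O(\sqrt\eta)\}\pi^2N$. The inverse-square rule thus gives the optimal tradeoff between size and power as $\eta\to0$. The approximation is uniform in $N$, in the outcome space and in the hypotheses. In particular, $N\eta^2$ may be arbitrarily large, as nonparametric and high-dimensional alternatives require.

## 6. Allowing Unequal Assignment Probabilities

Let $\Pr(Z_i=1)=p_z\in(0,1)$, and define $Q$ and $e$ under this design. Replace $W$ by Abadie's (2003) weight

$$W=1-\frac{D(1-Z)}{1-p_z}-\frac{(1-D)Z}{p_z},$$

and put $v_0=(1-p_z)/p_z$ and $v_1=p_z/(1-p_z)$.

**Proposition 7.** *With independent Bernoulli$(p_z)$ assignment, Proposition 4 holds if the inequality in Assumption 3 is replaced by*

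$$c(U)\le\frac{e(U)}{e(U)+\{1-e(U)\}v_D}.$$

## 7. Overview and the Results in Context

Table 1 collects the main comparisons.

**Table 1. Summary of results under Assumptions 1–2**

| Additional conditions | Conclusion | Sense in which it is sharp |
|---|---|---|
| None | Compliance can be raised from $\pi$ to $\pi'$ at the rate (4) | Condition (3) is necessary |
| Problem is $(m,b)$-solvable, $b\le1/16$ | Order $B$ subjects suffice | Worst-case order, for large $m$ |
| Overlap | $\mathcal E_N$ dominates $\mathcal F_N(c)$ | See the next two rows |
| Overlap and bounded density ratios | Two-sided bound (7) | Within a factor $R$ in retention, for every bounded estimand |
| As above, with $R\to1$ | Optimal power is governed by $\mathcal F_N(e_*)$ | Constant tends to one, for every testing problem |

Consider the National JTPA Study, using the figures in Bansak (2020): $N=11{,}204$, $\pi=0.63$ and $p_z=0.67$. Treat noncompliance as one-sided, which it nearly was. Suppose the never-takers' earnings density is at most $\Gamma$ times that of untreated compliers. Proposition 7 allows $c=1$ for treated records and $c=\pi p_z/\{\pi p_z+\Gamma(1-\pi)\}$ for untreated records. Table 2 gives the expected arm sizes of the full-compliance experiments that the study then dominates. The values of $\Gamma$ are illustrative and are not estimates.

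**Table 2. Expected numbers of treated / untreated compliant subjects**

| $\Gamma$ | Mean squared error preserved ($\rho=1$) | Size 0.05 and power 0.8 preserved ($\rho=3/7$) |
|---|---|---|
| 1 | 4,729 / 1,241 | 2,027 / 532 |
| 2 | 4,729 / 846 | 2,027 / 363 |
| 5 | 4,729 / 433 | 2,027 / 185 |

The same table serves for a mean, a quantile, a Gini coefficient or a test of stochastic dominance.

These comparisons cannot in general be obtained by simulating compliers. Let $P=Q_*$ be uniform on records $(d,j,v)\in\{0,1\}\times\{1,\dots,M\}\times\{\pm1\}$. Let $dQ/dQ_*=1+t\sigma_jv$, where $0<t<1$ and the $\sigma_j$ are independent fair signs, and take $\pi<1/2$. A draw from $Q$ has $E[\sigma_jv]=t$. If no index $j$ occurs twice in the data, (1) shows that every $\sigma_j$ has posterior mean at most $\pi t/(1-\pi)$ in absolute value. Any record generated from the data therefore has $E[\sigma_jv]\le\pi t/(1-\pi)+N^2/M$, which is less than $t$ for large $M$. Not even one draw from $Q$ can be simulated, although Propositions 4 and 5 apply.

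Two practical limits should be noted. First, the converted tests are randomized. Rejecting when $T>1/2$ avoids this, with a factor of four in place of two in Proposition 1(b). Second, (5) has $2^N$ terms. When $\varphi$ depends only on a sum of integer scores $g(U_i)$, it can be evaluated from the coefficients of $\prod_i(1-a_i+a_iz^{g(U_i)})$. No efficient algorithm is claimed in general, and Proposition 6 is an existence result.

## 8. Conclusion

The inverse-square rule was derived for a difference in means, but a version of it holds for the experiment as a whole. It applies between imperfect compliance rates with no conditions on the outcomes. Relative to full compliance it can fail by a factor of order $m$, and either robustness of the test or overlap between the strata restores it. For problems close to a reference population with overlap, it becomes exact once $\pi^2$ is replaced by the squared probability of being a complier given the record.

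## Appendix A: Proofs

For a measure $\mu$, write $\mu f=\int f\,d\mu$.

### Proof of Proposition 1

For (a), let $T=K\varphi$, apply (2) to each coordinate in an orthonormal basis, and sum.

For (b) and (c), let $\varphi$ take values in $[0,1]$ and put $F=E\varphi$. Since $\operatorname{Var}\varphi\le F(1-F)$, (2) gives

$$ET^2\le F\{\rho+(1-\rho)F\},\qquad E(1-T)^2\le(1-F)\{\rho+(1-\rho)(1-F)\}.\tag{A.1}$$

For $v\in(0,1)$, define the test

$$\psi=\frac{T^2/v}{T^2/v+(1-T)^2/(1-v)}.$$

The denominator is at least one by the Cauchy–Schwarz inequality. Hence $\psi\le T^2/v$ and $1-\psi\le(1-T)^2/(1-v)$.

Taking $v=1/2$ gives $E\psi\le2F$ and $E(1-\psi)\le2(1-F)$. This is the familiar factor of two between quadratic and classification losses (compare Cover and Hart, 1967).

For a jointly measurable confidence set $C$, apply the construction to $\varphi_t=1\{t\notin C\}$ for every $t$. Put $C'=\{t:\psi_t<V\}$, with $V$ an independent uniform variable. Then $\Pr(t\notin C')\le2\Pr(t\notin C)$ and $\Pr(t\in C')\le2\Pr(t\in C)$. Integrating the second inequality over $t$ bounds the expected volume, as in Pratt (1961).

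For (c), take $v=\rho+(1-\rho)\alpha$. The condition on $\rho$ is equivalent to $1-v\ge\rho+(1-\rho)\beta$. By (A.1), $F\le\alpha$ implies $E\psi\le\alpha$, and $1-F\le\beta$ implies $E(1-\psi)\le\beta$. $\square$

### Proof of Proposition 2

The following lemma, proved below, reduces domination to a calculation for one subject.

**Lemma 1.** *Let $A_i$ and $B_i$ be probability measures, $i=1,\dots,N$, and let $\rho\le1$. Suppose a signed kernel $K$ satisfies $A_i(Kf)=B_if$ and $\operatorname{Var}_{A_i}(Kf)\le\rho\operatorname{Var}_{B_i}(f)$ for every $i$ and every bounded $f$. Then $K^{\otimes N}$ satisfies (2) for the product measures $\bigotimes A_i$ and $\bigotimes B_i$.*

*Sufficiency.* On the three points $(u,+1),(u,-1),\bot$, define

$$\nu_1^u=(x,\,0,\,1-x),\qquad \nu_0^u=(y/2,\,y/2,\,1-y).$$

Their $\chi^2$ divergence is

$$\chi^2=\operatorname{Var}_{\nu_0^u}\!\Big(\frac{d\nu_1^u}{d\nu_0^u}\Big)=\frac{2x^2}{y}+\frac{(1-x)^2}{1-y}-1.$$

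Direct expansion gives $y(1-y)(\chi^2-1)=2(x-y)^2-y(1-x)^2$. Thus (3) says exactly that $\chi^2\le1$. Define

$$K((u,w),\cdot)=\nu_0^u+w(\nu_1^u-\nu_0^u).$$

Condition on a subject's stratum and potential outcomes. For a complier, $W=1$ and $K$ performs the screener's own randomization. It therefore preserves means and, by Jensen's inequality, does not increase variances.

For a noncomplier, $U=u$ is fixed, $W$ is a fair sign, and the screened observation has law $\nu_0^u$. Hence $E[Kf]=\nu_0^uf$. By Cauchy–Schwarz,

$$\operatorname{Var}(Kf)=(\nu_1^uf-\nu_0^uf)^2\le\chi^2\operatorname{Var}_{\nu_0^u}(f)\le\operatorname{Var}_{\nu_0^u}(f).$$

Lemma 1 gives the conditional statement. Averaging the conditional relations $ET=E\varphi$ and $ET^2\le E\varphi^2$ gives the unconditional one.

*Necessity.* Consider populations with a constant outcome and equal shares of always-takers and never-takers. Then $D$ is a fair coin independent of $W$, and $EW=\pi$. The Fisher information about $\pi$ in $\mathcal E_N$ is $N/(1-\pi^2)$.

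Regard $\nu_0$ and $\nu_1$ as laws on $\{+1,-1,\bot\}$. Let $f=d\nu_1/d\nu_0$, and let $\varphi$ be the sum of $f$ over the $N$ screened observations. Then $E\varphi=N(1+\pi\chi^2)$. If $T$ satisfies (2) for all $\pi$, the Cramér–Rao inequality gives

$$N(1-\pi^2)(\chi^2)^2\le\operatorname{Var}T\le N\operatorname{Var}_{\pi\nu_1+(1-\pi)\nu_0}(f).$$

Letting $\pi\to0$ yields $(\chi^2)^2\le\chi^2$, which is (3). $\square$

### Proof of Lemma 1

Let $E_i$ integrate the $i$th argument against $B_i$, and put

$$\varphi_S=\prod_{i\in S}(I-E_i)\prod_{i\notin S}E_i\,\varphi.$$

Then $\varphi=\sum_S\varphi_S$ pointwise. Each $\varphi_S$ is bounded and depends only on the arguments in $S$. It integrates to zero in each of them, for all values of the others. Thus $\operatorname{Var}\varphi=\sum_{S\ne\emptyset}E\varphi_S^2$.

Because $K1=1$, the function $T_S=K^{\otimes N}\varphi_S$ also depends only on the arguments in $S$. By Fubini's theorem it integrates to zero against $A_i$ for each $i\in S$. The $T_S$ are therefore orthogonal, and $T_\emptyset=E\varphi$. Applying the variance inequality to one argument at a time, with the others fixed, gives $ET_S^2\le\rho^{|S|}E\varphi_S^2$. Summing over nonempty $S$ completes the proof. $\square$

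### Proof of Proposition 3

Put $\Delta=1-\alpha-\beta$.

*Part (a).* Let $b'=\max\{b,\Delta/(8m)\}$. Under any contamination fraction $b''\le b'$, the given test has errors $(\alpha+\Delta/8,\beta+\Delta/8)$. If $b''\le b$, this holds because a $b''$-contamination is also a $b$-contamination. Otherwise the sample can be coupled to a clean one so that they differ with probability at most $mb''\le\Delta/8$.

Apply Proposition 2 with $x=s/2$ and $y=s^2/2$, where

$$s=\min\Big\{1,\frac{\pi b'}{(1-\pi)(1-b')}\Big\}.$$

Kept records have law $\pi'Q+(1-\pi')G$ with $\pi'=\max(\pi,1-b')$. Each subject is kept with probability $r=\pi s/(2\pi')$. Since $b'\ge(\Delta/16)(b+1/m)$,

$$\frac mr\le2m\Big(\frac1\pi+\frac{1-\pi}{\pi^2b'}\Big)\le\frac{32B}{\Delta}.$$

Take a batch of $N_1=\lceil32m/(\Delta r)\rceil$ subjects. By Chebyshev's inequality, fewer than $m$ are kept with probability at most $4/(N_1r)\le\Delta/8$. Let $\varphi$ apply the given test to the first $m$ kept records, and let it be zero if there are fewer. Then $E\varphi\le\alpha+\Delta/4$ under the null and $E\varphi\ge\alpha+3\Delta/4$ under the alternative.

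The counterpart $T$ has the same mean and variance at most $1/4$. Average it over $J$ independent batches, and reject when the average exceeds $\alpha+\Delta/2$. Each error probability is at most $4/(J\Delta^2)$. Taking $J=\lceil4/\{\Delta^2\min(\alpha,\beta)\}\rceil$ gives errors $(\alpha,\beta)$ with $JN_1\le C_2B$ subjects.

*Part (b).* The construction uses parity functions, a standard source of hard instances in learning theory (Kearns, 1998). Put

$$A=400+280\log\frac1{\min(\alpha,\beta)},\qquad m_0=2A,\qquad \varepsilon=8b+\frac Am,\qquad n=\Big\lfloor\frac{m\varepsilon}{200}\Big\rfloor.$$

Then $\varepsilon\le1$ and $n\ge m\varepsilon/400\ge1$.

Outcomes lie in $\{\star\}\cup\{\pm1\}^n$. Let $V$ be uniform on the cube and let $F=(1-\varepsilon)\delta_\star+\varepsilon V$. For nonempty $S\subseteq\{1,\dots,n\}$, put $\chi_S(y)=\prod_{j\in S}y_j$ and $\chi_S(\star)=0$. Under the null, both complier potential outcomes have law $F$. Under alternative $S$, $Y(1)$ has law $F$ and $Y(0)$ has law $(1+\chi_S)F$.

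To see that the problem is $(m,b)$-solvable, reject when

$$\max_S\frac1m\sum_{i=1}^m(1-D_i)\chi_S(Y_i)>\frac{15\varepsilon}{64}.$$

Under a contaminated null, each summand has mean at most $b\le8\varepsilon/64$. Under a contaminated alternative $S$, the summands for that $S$ have mean at least $(1-b)\varepsilon/2-b\ge22\varepsilon/64$. In both cases the summands lie in $[-1,1]$ and have variance at most $\varepsilon/2+b\le5\varepsilon/8$.

By Bernstein's inequality, the average deviates from its mean by $\varepsilon/10$ in a given direction with probability at most

$$\exp\Big\{-\frac{m\varepsilon^2/100}{5\varepsilon/4+2\varepsilon/15}\Big\}\le e^{-m\varepsilon/140}.$$

Since $7/64>1/10$, both error probabilities are at most $2^ne^{-m\varepsilon/140}\le e^{-m\varepsilon/280}\le\min(\alpha,\beta)$.

Now let all noncompliers be never-takers with outcome law $V$. An observation with $Z=1$ has the same law under every hypothesis. With $a=\pi\varepsilon/(\pi\varepsilon+1-\pi)$, the likelihood ratio of alternative $S$ to the null is

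$$L_S=\prod_{i=1}^N\{1+a(1-Z_i)\chi_S(Y_i)\}.$$

This formula holds for adaptive designs too, because the assignment probabilities cancel.

Under the null, given the past and $Z_i=0$, the variables $a\chi_S(Y_i)$ have mean zero and are mutually orthogonal. Each has variance $v=(\pi\varepsilon)^2/(\pi\varepsilon+1-\pi)$. Successive conditioning gives $E_0[L_SL_{S'}]=1$ for $S\ne S'$ and $E_0L_S^2\le e^{Nv}$.

Let $\bar L$ be the average of the $L_S$. A test $\psi$ with errors $(\alpha,\beta)$ must satisfy

$$\Delta^2\le\{E_0[\psi(\bar L-1)]\}^2\le\operatorname{Var}_0\bar L\le\frac{e^{Nv}-1}{2^n-1}.$$

By concavity of the logarithm, $Nv\ge\log\{1+\Delta^2(2^n-1)\}\ge\Delta^2n\log2$. Therefore

$$N\ge\frac{\Delta^2\log2}{400}\Big(\frac m\pi+\frac{(1-\pi)m}{\pi^2\varepsilon}\Big)\ge\frac{\Delta^2\log2}{400A}\,B,$$

where the last step uses $\varepsilon\le A(1+bm)/m$. $\square$

### Proof of Proposition 4

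For bounded $f$, put $h=f-f(\bot)$ and define

$$Kf(u,w)=f(\bot)+\rho\,c(u)\,w\,h(u).\tag{A.2}$$

Let $\mu=\pi cQ=ceP$. By (1), $E[Kf]=f(\bot)+\rho\mu h$, which is the mean of $f$ in $\mathcal F_1(\rho c)$. Assumption 3 gives $c^2P\le\mu$, so

$$\operatorname{Var}(Kf)\le\rho^2\{\mu h^2-(\mu h)^2\}\le\rho\{\rho\mu h^2-\rho^2(\mu h)^2\}=\rho\operatorname{Var}f.$$

Lemma 1 applies, and expanding $K^{\otimes N}\varphi$ gives (5). $\square$

### Proof of Proposition 5

Write $c=c_+$ and $q=dQ/dQ_*$, choosing a version with values in $[\lambda,\Lambda]$. Put $r_Q=\pi Qc<1$ and $r_*=r_{Q_*}$. Define the probability measures

$$H=\frac{(1-ce_*)P_*}{1-r_*},\qquad P_Q=(1-r_Q)H+\pi cQ.$$

*These define populations in $\mathcal P$.* Since $1-r_Q=1-\pi+\pi Q(1-c)$, the ratio $\gamma=(1-r_Q)/(1-r_*)$ lies in $[\lambda,\Lambda]$. Hence $z=q/\gamma$ lies in $[1/R,R]$. Using $\pi Q=e_*qP_*$,

$$e_Q:=\pi\frac{dQ}{dP_Q}=\frac{e_*}{(1-ce_*)/z+ce_*}.$$

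The denominator is a convex combination of $1/z$ and $1$, so $e_*/R\le e_Q\le Re_*$. Where $c=1$, the denominator is at least $e_*$, so $e_Q\le1$. Thus $c_-\le e_Q\le c\le1$ everywhere, and $(P_Q,Q)$ corresponds to a population in $\mathcal P$.

*Domination.* Write a bounded function of $(u,w)$ as $f_0(u)+wf_1(u)$, and set

$$Lf(u)=f_0(u)+\frac{f_1(u)}{c(u)},\qquad Lf(\bot)=Hf_0.\tag{A.3}$$

This is a signed kernel that does not depend on $Q$. Its total variation at $u$ is $1/c(u)$, which is bounded. In $\mathcal F_1(c)$,

$$E[Lf]=(1-r_Q)Hf_0+\pi Q(cf_0+f_1)=P_Qf_0+\pi Qf_1.$$

By (1), this equals $Ef(U,W)$. Jensen's inequality gives $(Hf_0)^2\le Hf_0^2$, so

$$\begin{aligned}E[(Lf)^2]&\le P_Qf_0^2+2\pi Q(f_0f_1)+P_Q\{(e_Q/c)f_1^2\}\\&\le P_Qf_0^2+2\pi Q(f_0f_1)+P_Qf_1^2=Ef(U,W)^2.\end{aligned}$$

Lemma 1 gives the asserted domination.

*Risks.* Estimators may be taken bounded and nonrandomized. Projecting onto a ball containing the range of $\theta$, and then averaging over any randomization, cannot increase the risk. Proposition 1(a) now converts every estimator in $\mathcal E_N$ into one in $\mathcal F_N(c_+)$ whose maximum risk is no larger. This proves the first inequality in (7). The second follows in the same way from Proposition 4. $\square$

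### Proof of Proposition 6

Put $k=\eta^{-1/2}$ and $\zeta=e^{2\sqrt\eta}-1<1$. Then

$$\frac{1-\zeta}{1+\zeta}=2e^{-2\sqrt\eta}-1\ge\rho,\qquad 2^{1/k}\le1+\sqrt\eta.$$

Both parts follow from the next lemma, which is proved below.

**Lemma 2.** *Let $\{A_\theta\}$ and $\{B_\theta\}$ be dominated families of probability measures, with the index set divided into a null and an alternative. Let $k\ge1$, $0\le\zeta<1$ and $\rho\le(1-\zeta)/(1+\zeta)$. Suppose a signed kernel $K$ satisfies two conditions.*

*(i) For every $\theta$ and bounded $f$, $A_\theta(Kf)=B_\theta f$ and $\operatorname{Var}_{A_\theta}(Kf)\le\rho\operatorname{Var}_{B_\theta}(f)$.*

*(ii) Any two finite mixtures of the $B_\theta$ have a positive likelihood ratio $\ell$ with the following property. For each $a>0$ and each of the two functions $g=1/(1+a\ell^{\pm k})$, there is a constant $g_*>0$ such that both $g$ and $Kg$ take values in $[(1-\zeta)g_*,(1+\zeta)g_*]$.*

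*Then, for every test based on $B_\theta^{\otimes N}$, some test based on $A_\theta^{\otimes N}$ has at most $2^{1/k}$ times its error probability at every $\theta$.*

To verify (ii), note that $|d\log g/d\log\ell|\le k$. Let $g_*$ be the value of $g$ at a constant $\ell_*$. For $t\in[0,1]$, convexity of the exponential gives

$$|\log(\ell/\ell_*)|\le2t\eta\quad\Longrightarrow\quad|g/g_*-1|\le e^{2t\sqrt\eta}-1\le t\zeta.\tag{A.4}$$

All the families used below are dominated, because $P\le\pi Q/c_-$ and $Q\le\Lambda Q_*$ throughout $\mathcal P$.

*Part (a).* Index by $\mathcal P$. Let $A_\theta$ and $B_\theta$ be the laws in $\mathcal E_1$ and $\mathcal F_1(\rho c_-)$, and use the kernel (A.2) with $c=c_-$. Condition (i) was proved there.

The law $B_\theta$ is affine in $Q$, and the bounds of Assumption 4 are preserved by mixing. The likelihood ratio of two mixtures therefore lies in $[1/R,R]$ at every record. The same holds at $\bot$, whose probability is $1-\pi+\pi Q(1-\rho c_-)$. Apply (A.4) with $\ell_*=\ell(\bot)$ and $t=1$. Since

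$$|Kg(u,w)-g_*|=\rho c_-(u)\,|g(u)-g_*|\le\zeta g_*,$$

condition (ii) holds.

*Part (b).* Index by $\mathcal Q$, and use the notation of the proof of Proposition 5. Let $A_Q$ be the law in $\mathcal F_1(c/\rho)$, which exists because $\pi\le\rho$. Let $B_Q$ be the law of $(U,W)$ under $(P_Q,Q)$. With $L$ as in (A.3), define

$$Kf(u)=\rho Lf(u)+(1-\rho)Lf(\bot),\qquad Kf(\bot)=Lf(\bot).$$

Put $h=Lf-Lf(\bot)$ and $\mu=\pi cQ$. The proof of Proposition 5 gives $A_Q(Kf)=Lf(\bot)+\mu h=B_Qf$ and

$$\operatorname{Var}_{A_Q}(Kf)=\rho\mu h^2-(\mu h)^2\le\rho\{\mu h^2-(\mu h)^2\}\le\rho\operatorname{Var}_{B_Q}(f).$$

This is (i).

The law $B_Q$ is affine in $Q$, so mixtures have the same form. Its density with respect to $P_*$ times a fair sign is $\gamma M_w(z)$, where

$$M_w(z)=1-ce_*+(c+w)e_*z.$$

I claim that $|d\log M_w/d\log z|\le c$ for $z\in[1/R,R]$.

If $c=1$, then $M_{-1}$ is constant and the logarithmic derivative of $M_{+1}$ lies in $[0,1]$. If $c<1$, then $c=Re_*$, so $e_*\le c$ and $e_*z\le c$. It follows that

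$$\frac{(1-c)e_*z}{M_{-1}(z)}\le\frac{(1-c)c}{1-c^2-(1-c)c}=c,\qquad \frac{(1+c)e_*z}{M_{+1}(z)}\le\frac{(1+c)c}{1-c^2+(1+c)c}=c.$$

This proves the claim.

For two mixtures with constants $\gamma$ and $\gamma'$, take $\ell_*=\gamma'/\gamma$. On the common null set where $M_{-1}\equiv0$, set $\ell=\ell_*$. The claim gives

$$|\log\{\ell(u,w)/\ell_*\}|\le2c(u)\log R\le2c(u)\eta.$$

By (A.4), $|g(u,w)-g_*|\le c(u)\zeta g_*$. The measure $L(u,\cdot)$ is supported on $(u,\pm1)$ and has total variation $1/c(u)$, while $L(\bot,\cdot)$ is a probability measure. Hence $|Lg-g_*|\le\zeta g_*$ everywhere. Each value of $Kg$ is a convex combination of values of $Lg$, so (ii) holds.

A test with errors $(\alpha,\beta)$ over $\mathcal P$ has these errors on the populations $(P_Q,Q)$. Lemma 2 completes the proof. $\square$

### Proof of Lemma 2

Fix finitely many indices $\theta$ and weights $a_\theta\ge0$. Let $j(\theta)$ be $0$ on the null and $1$ on the alternative, and put $p=1+1/k$. For any experiment, let $M$ be the least weighted sum of error probabilities over all tests, and let

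$$J=\min_t\sum_\theta a_\theta E_\theta|t-j(\theta)|^p,$$

where $t$ ranges over real statistics.

Let $x$ and $y$ be the weighted sums of the null and alternative densities. Pointwise minimization gives $t=y^k/(x^k+y^k)$ and

$$J=\int\frac{xy}{(x^k+y^k)^{1/k}},\qquad M=\int\min(x,y),$$

with the first integrand zero where $x=y=0$. Therefore

$$2^{-1/k}M\le J\le M.\tag{A.5}$$

*One observation.* I claim that $J(A)\le J(B)$ for all weights. If either hypothesis has total weight zero, both sides vanish. Otherwise, for the optimal $t$ in $B$, each of $t$ and $1-t$ is a function $g$ of the form in (ii).

Rescale $g$ so that $g_*=1$, and let $\bar g=B_\theta g=A_\theta(Kg)$. On $[1-\zeta,1+\zeta]$, the second derivative of $s^p$ lies between $p(p-1)/(1+\zeta)$ and $p(p-1)/(1-\zeta)$. Taylor's theorem about $\bar g$ and condition (i) give

$$A_\theta\{(Kg)^p\}\le\bar g^{\,p}+\frac{p(p-1)\rho}{2(1-\zeta)}\operatorname{Var}_{B_\theta}g\le\bar g^{\,p}+\frac{p(p-1)}{2(1+\zeta)}\operatorname{Var}_{B_\theta}g\le B_\theta(g^p).$$

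Since $K(1-t)=1-Kt$, the statistic $Kt$ does at least as well as $t$. This proves the claim.

*Many observations.* Replace observations from $B$ by observations from $A$, one at a time. At each step, fix the values of the other $N-1$ observations. This multiplies each $a_\theta$ by their joint density under $\theta$. The value of $J$ for the whole sample is the integral, over those fixed values, of the one-observation $J$ with the new weights. By the claim, no replacement increases $J$. Thus (A.5) gives

$$M(A^{\otimes N})\le2^{1/k}M(B^{\otimes N})\quad\text{for all weights.}\tag{A.6}$$

*One test for all $\theta$.* Let $\epsilon_\theta$ be the error probabilities of the given test. Since the family $\{A_\theta^{\otimes N}\}$ is dominated, its tests form a convex, weak-\* compact set on which every error probability is continuous.

For finitely many $\theta$, the attainable error vectors therefore form a compact convex set. If this set missed $\{v:v_\theta\le2^{1/k}\epsilon_\theta\text{ for each }\theta\}$, a strictly separating hyperplane would supply nonnegative weights that violate (A.6). Every finite collection of the required inequalities can thus be met by some test. By compactness, one test meets them all. $\square$

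### Proof of Proposition 7

A complier has $W=1$. For a noncomplier with $D=d$, the assignment is independent of the record, and $W$ has mean zero and second moment $v_d$. Hence

$$E[W\mid U]=e(U),\qquad E[W^2\mid U]=e(U)+\{1-e(U)\}v_D.$$

The stated condition gives $c^2E[W^2\mid U]\le ce$. The kernel (A.2) therefore satisfies the same mean and variance relations as in the proof of Proposition 4, and Lemma 1 applies. $\square$
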